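# Minimax Error of the Density-Weighted Nyström Method

Claude

*Autonomous unpublished manuscript*

The density-weighted Nyström method approximates the eigensystem of a kernel matrix from a few weighted landmark points. Zhang and Kwok bounded its Frobenius error by the distortion of a clustering of the data. We determine the best error that weighted sample points can guarantee, given bounds on the spectrum of the kernel matrix and on the spectrum of its within-cluster part. The upper and lower bounds match, up to constant factors in the error and in the number of landmarks, for all compatible spectra and in every Schatten norm from the Frobenius norm to the spectral norm. In its simplest case, the result reduces the squared error guaranteed by Zhang and Kwok by a factor of the order of the number of clusters. For eigenvalues decaying like $j^{-\alpha}$, the optimal rate with $m$ landmarks is $m^{-\alpha/2}(\log m)^{(\alpha+1)/2}$ in the Frobenius norm and $m^{-\alpha/2}$ in each of the other norms.

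## 1 Introduction

Kernel principal component analysis and spectral clustering require eigenvectors of an $n\times n$ kernel matrix $K$. The Nyström method obtains them from a much smaller eigenproblem on landmark points (Williams & Seeger, 2001). Zhang and Kwok (2009) gave each landmark a weight representing the density around it. They group the data into $r$ clusters, use the centers as landmarks, and use the cluster sizes as weights.

Their main error estimate (proposition 2 of that paper) concerns the block-constant matrix $\bar W$ obtained by moving every point $x_l$ to its center $z_{c(l)}$. For a kernel $k(\|x-y\|^2/\sigma^2)$, their proof gives

$$\|K-\bar W\|_F^2\le \frac{8\xi^2R^2}{\sigma^4}\,nD+\text{further nonnegative terms},\qquad D=\sum_l\|x_l-z_{c(l)}\|^2, \tag{1.1}$$

where $\xi=\max|k'|$ and $R$ is the diameter of the data. Distortion bounds were later developed for the unweighted low-rank Nyström approximation (Zhang, Tsang, & Kwok, 2008; Oglic & Gärtner, 2017), which solves a different eigenproblem.

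For the weighted method, the strongest general guarantees we know come from two other subjects. The first is spectral sparsification. The stable-rank theorem of Cohen, Nelson, and Woodruff (2016), which extends Batson, Spielman, and Srivastava (2012), gives spectral error $\epsilon\le\lambda_1(K)$ with $O(\lambda_1(K)\operatorname{tr}K/\epsilon^2)$ landmarks. This is a rate of $m^{-1/2}$ however fast the eigenvalues decay. The second is kernel quadrature. Gauthier and Suykens (2018) identified the Hilbert–Schmidt error of the weighted integral operator with a quadrature error for the squared kernel. The optimal positive rules of Neumayer, Schäfer, and Ullrich (2026) therefore bound it through the spectrum of the entrywise square $K\circ K$. That spectrum is not determined by the spectrum of $K$, and the bound does not improve when a weaker norm suffices.

In this paper we find the sharp dependence on the spectrum of $K$ and on the clustering. We replace the distortion by the full spectrum of the within-cluster scatter. One variational formula in the two spectra then gives the minimax error in every Schatten $p$-norm, $2\le p\le\infty$. No decay or incoherence assumption is needed, and there is no logarithmic gap.

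As an illustration, suppose that $K/n$ has one eigenvalue equal to $1$ and $J$ eigenvalues equal to $1/J$. To reach spectral error $n/J$, the stable-rank bound needs order $J^2$ landmarks. In the worst case, so does any argument that passes through the Frobenius norm. We show that $O(J)$ landmarks always suffice.

Section 2 recalls the weighted method, and section 3 defines its matrix error. Section 4 states the main theorem, and section 5 applies it. Section 6 discusses related techniques and computational cost, and section 7 concludes. Proofs are in the appendices.

## 2 The Weighted Nyström Method

Throughout, $K$ is positive semidefinite, with eigenvalues $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$. For a matrix, $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the spectral norm. For a sequence, it is the $\ell_p$ norm. Products of sequences are entrywise, and $a_{>N}=(a_{N+1},a_{N+2},\dots)$. The standard matrix facts we use are in Bhatia (1997).

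Let $\mathcal W_m$ be the set of $w\in[0,\infty)^n$ with $\sum_lw_l=n$ and at most $m$ nonzero entries. The support of $w$ is the landmark set, and $w/n$ is the density on it.

**Algorithm 1: The Weighted Nyström Method (Zhang & Kwok, 2009), for Given Weights**

1. With $Z=\operatorname{supp}w$, form $W=K_{ZZ}$ and $P=\operatorname{diag}(w_l)_{l\in Z}$.
2. Solve $WP\phi_Z=\hat\lambda\phi_Z$.
3. For $\hat\lambda>0$, return $\phi_X=\hat\lambda^{-1}K_{XZ}P\phi_Z$, where $K_{XZ}$ consists of the columns of $K$ indexed by $Z$.

## 3 The Matrix Behind the Weighted Method

The matrix in equation 1.1 is $\bar W=TWT^\top$, where $W$ is the kernel matrix of the centers and $T$ is the cluster membership matrix. Its eigensystem reduces to that of $WP$ because $T^\top T=P$.

With this choice of $T$, the order $nD$ cannot be improved. Take equispaced points on the unit circle, a fixed gaussian kernel, and centroids as centers. Let $\Pi$ be the orthogonal projector onto vectors that are constant on clusters. The two coordinate functions are eigenvectors of $K$ with a common eigenvalue $\mu$ of order $n$. Hence $\|K-\bar W\|_F^2\ge\|(I-\Pi)K\|_F^2\ge2\mu^2D/n$.

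Algorithm 1 never uses $T$, so we may analyze it with another $T$ satisfying $T^\top T=P$. Define

$$K_w=K^{1/2}\operatorname{diag}(w)K^{1/2}.$$

The difference $K-K_w$ represents the difference of the two empirical integral operators on the reproducing kernel Hilbert space. Its Frobenius norm is the criterion of Gauthier and Suykens (2018). The following proposition, proved in appendix A by standard perturbation arguments, shows that it controls the output of the algorithm.

**Proposition 1.** *We have $K_w=TWT^\top$ for some $T$ with $T^\top T=P$. The eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ from algorithm 1, padded with zeros, satisfy*

$$\|(\lambda_j(K)-\hat\lambda_j)_j\|_p\le\|K-K_w\|_p.$$

*Suppose that $\lambda_i(K)$ is at distance at least $\Delta>0$ from zero and from all other eigenvalues, and that $\epsilon=\|K-K_w\|_\infty\le\Delta/4$. Then the angle between the $i$th output $\phi_X$ and the $i$th eigenspace of $K$ has tangent at most $2\epsilon/\Delta$.*

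## 4 Optimal Landmarks and Weights

**4.1 The Two Spectra.** Let $\lambda$ and $\rho$ be nonnegative, nonincreasing, finitely supported sequences. Let $\mathcal C(\lambda,\rho,r)$ consist of the positive semidefinite matrices $K$, of any order, whose indices have a partition into at most $r$ clusters with

$$\lambda_j(K)\le\lambda_j,\qquad \lambda_j\big((I-\Pi)K(I-\Pi)\big)\le\rho_j\qquad\text{for all }j.$$

The trace of $(I-\Pi)K(I-\Pi)$ is the distortion of the partition in feature space. We study

$$e_p(m)=\sup_{K\in\mathcal C(\lambda,\rho,r)}\ \min_{w\in\mathcal W_m}\|K-K_w\|_p .$$

Call $(\lambda,\rho,r)$ *compatible* if

$$\lambda_{j+r-1}\le\rho_j\le\lambda_j\qquad\text{for all }j. \tag{4.1}$$

By interlacing, the actual spectra of any partition into fewer than $r$ clusters are compatible. So is $(\lambda,\lambda,1)$, which describes the case where only the spectrum of $K$ is constrained.

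**4.2 The Minimax Error.** For finitely supported nonnegative sequences $a,b$, an *$N$-cover* is a pair of nonnegative sequences $(s,t)$ such that $s_it_j\ge1$ for all but at most $N$ of the pairs $(i,j)$ with $a_ib_j>0$. The pairs that fail are called *exceptional*. With $q=p/2$, put

$$Q_N(a,b)=\inf\big\{\|as\|_q\,\|bt\|_1:\ (s,t)\text{ is an }N\text{-cover}\big\},$$

$$\mathcal E_p(N)^2=\frac{Q_N(\lambda,\rho)+Q_N(\rho,\lambda)}{N}+N^{2/p-2}\,\|\lambda_{>N}\|_1\|\rho_{>N}\|_1. \tag{4.2}$$

Let $\kappa=p$ for finite $p$, and $\kappa=2$ for $p=\infty$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $2\le p\le\infty$.*

*(a) For every $K\in\mathcal C(\lambda,\rho,r)$ and every integer $N\ge r$, there is $w\in\mathcal W_{C\kappa N}$ with*

$$\|K-K_w\|_p\le\mathcal E_p(N).$$

*The total weight in each cluster equals the size of that cluster.*

*(b) If $(\lambda,\rho,r)$ is compatible, then for every integer $m\ge1$,*

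$$e_p(m)\ge\tfrac1{100}\,\mathcal E_p(76m).$$

The two parts are proved in appendices B and C.

**4.3 Choosing the Landmark Points.** Once the cluster sizes are preserved, $K_w-K$ has the form $F+F^\top$. The rows of $F$ correspond to eigenvectors of $K$, and its columns to eigenvectors of the within-cluster scatter. With $O(N)$ landmarks, we can force $O(N)$ entries of $F$ to vanish, and the exceptional pairs of a cover specify which ones. These zeros allow us to rescale the rows by $\sqrt{s_i}$ and the columns by $\sqrt{t_j}$ without decreasing the norm. We then sparsify the rescaled problem.

The lower bound follows the same steps in reverse. We search for a hard data set by convex programming, and the Lagrange multipliers of that program supply a cover.

## 5 Applications

Proofs for this section are in appendix D.

**5.1 Distortion.** The trivial cover $s=t=(1,1,\dots)$ already sharpens equation 1.1.

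**Corollary 1.** *In the setting of equation 1.1, with $K$ positive semidefinite, for every $N\ge r$ there are $O(N)$ weighted landmarks with*

$$\|K-K_w\|_F^2\le\frac{6k(0)\xi}{\sigma^2}\cdot\frac{nD}{N}. \tag{5.1}$$

This bound involves neither the diameter nor the higher-order distortions. For $N=r$, its ratio to the first term of equation 1.1 is $3k(0)\sigma^2/(4r\xi R^2)$. For the gaussian kernel, the ratio is below $1/r$ whenever $R\ge\sigma$.

**5.2 Decaying Eigenvalues.** Nontrivial covers give faster rates. Here $\asymp$ allows constants depending on $\alpha$ and $p$.

**Corollary 2.** *Let $\alpha>1$. Taking the supremum over all $n$ and all $K$ with $\lambda_j(K)\le nj^{-\alpha}$, we have, as $m\to\infty$,*

$$\sup_K\min_{w\in\mathcal W_m}\frac{\|K-K_w\|_p}{n}\asymp\begin{cases}m^{-\alpha/2}(\log m)^{(\alpha+1)/2},&p=2,\\ m^{-\alpha/2},&2<p\le\infty.\end{cases}$$

By proposition 1, eigenvectors with a gap of order $n$ are then recovered at the rate $m^{-\alpha/2}$.

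**5.3 Separation of the Norms.** The example of section 1, after division by $n$, is the following.

**Corollary 3.** *Let $r=1$ and $\lambda=\rho=(1,1/J,\dots,1/J)$, with $J$ entries equal to $1/J$. Then $e_\infty(m)\le1/J$ for some $m=O(J)$, whereas $e_2(m)\le1/J$ requires $m=\Omega(J^2)$.*

## 6 Discussion

**6.1 Relationship with Kernel Quadrature.** Integrating selected functions exactly and controlling the remainder is an established way to build positive quadrature rules (Hayakawa, Oberhauser, & Lyons, 2022). Applied to the squared kernel, theorem 1.4 of Neumayer et al. (2026) gives squared Frobenius error at most $(n/N)\sum_{j>N}\lambda_j(K\circ K)$ with $O(N)$ positive weights. This can be smaller than our bound for a particular kernel whose products of eigenfunctions have many linear dependencies. Theorem 1b shows that no gain beyond constants is possible from $\lambda$, $\rho$, and $r$ alone.

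**6.2 Relationship with Sparsification.** The proof of lemma 2 adapts known techniques. Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020), and Lau, Wang, and Zhou (2024) give a version with general linear constraints. Friedland (2026) obtains the coloring from a penalized minimum, as we do. For $p=\infty$ we use the barrier of Batson et al. (2012), weighted as in Cohen et al. (2016), with its position optimized as in Allen-Zhu, Liao, and Orecchia (2015). The Fourier argument in lemma 1 is in the manner of Bhatia, Davis, and McIntosh (1983). Our contributions are formula 4.2, the use of exact zeros to rescale the problem, and the matching lower bound.

**6.3 Complexity and Scope.** Given the weights, algorithm 1 has its usual cost. Theorem 1a, however, is an existence result. Its proof uses eigenvectors of $K$, its constant is large, and we do not claim a fast procedure for selecting these weights.

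The special case 5.1 can be attained, up to a constant, by classical stratified sampling in $O(n)$ time after clustering. Split the clusters into at most $r+N$ pieces $S$ of size at most $\lceil n/N\rceil$. Independently draw one uniform point from each piece and give it weight $|S|$. Adding the variances gives

$$\mathbb E\|K-K_w\|_F^2=\sum_S\sum_{l,l'\in S}\big(k(0)^2-K_{ll'}^2\big)\le\frac{4k(0)\xi}{\sigma^2}\lceil n/N\rceil D .$$

The lower bound concerns the error $K-K_w$, general positive semidefinite kernels, and landmarks taken from the sample. It does not exclude better results for a particular kernel or for landmarks outside the sample.

## 7 Conclusion

We have determined the minimax error of the density-weighted Nyström method from the kernel spectrum and the within-cluster spectrum, in all Schatten norms with $p\ge2$. The distortion retains only the trace of the second spectrum, and the full spectra can give much faster rates. It remains open to attain these rates in time close to $nm$, to treat $p<2$, and to remove the dependence of the constant on $p$.

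## Appendix A: Proof of Proposition 1

Let $\Phi$ consist of the columns of $K^{1/2}$ indexed by $Z$. Then $W=\Phi^\top\Phi$, $K_{XZ}=K^{1/2}\Phi$, and $K_w=\Phi P\Phi^\top$. Write $\Phi P^{1/2}=U(P^{1/2}WP^{1/2})^{1/2}$ with $U^\top U=I$, and take $T=UP^{1/2}$. The matrices $K_w$ and $WP$ have the same nonzero eigenvalues, so the eigenvalue bound is Mirsky's inequality.

The vector $u=\Phi P\phi_Z$ is an eigenvector of $K_w$ for $\hat\lambda_i$, and $\phi_X$ is proportional to $K^{1/2}u$. Normalize $u$, and let $u_j$ be its coordinates in an eigenbasis of $K$. Write $\mu_j=\lambda_j(K)$. We have $\|(K-\hat\lambda_iI)u\|\le\epsilon$, and $|\mu_j-\hat\lambda_i|\ge\frac34|\mu_j-\mu_i|$ for $j\ne i$. Hence

$$\sum_{j\ne i}(\mu_j-\mu_i)^2u_j^2\le\tfrac{16}9\epsilon^2,\qquad u_i^2\ge\tfrac89 .$$

For $j\ne i$, also $\mu_j/\mu_i\le1+|\mu_j-\mu_i|/\Delta\le2(\mu_j-\mu_i)^2/\Delta^2$. The squared tangent, $\sum_{j\ne i}\mu_ju_j^2/(\mu_iu_i^2)$, is therefore at most $4\epsilon^2/\Delta^2$. ∎

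## Appendix B: Proof of Theorem 1a

We need two lemmas. Let $q^*$ be the exponent conjugate to $q$.

**Lemma 1.** *Let $s,t$ be positive, and suppose that $F_{ij}=0$ whenever $s_it_j<1$. Put $\tilde F_{ij}=\sqrt{s_it_j}\,F_{ij}$. Then $\|F\|_p\le\|\tilde F\|_p$.*

**Proof.** For all $i,j$, we have $F_{ij}=\tilde F_{ij}\exp(-\frac12|\log s_i+\log t_j|)$. Since

$$e^{-|x|}=\int_{\mathbb R} e^{\mathrm i\omega x}\frac{d\omega}{\pi(1+\omega^2)},$$

$F$ is an average of the matrices $\operatorname{diag}(s^{\mathrm i\omega/2})\,\tilde F\operatorname{diag}(t^{\mathrm i\omega/2})$. Each has the singular values of $\tilde F$. ∎

**Lemma 2.** *For $h=1,2,3$, let $y_{h,1},\dots,y_{h,n}$ be vectors such that $G_h=\sum_ly_{h,l}y_{h,l}^\top$ has trace at most 1. Let $L$ have $n$ columns and at most $N$ rows, and put $\gamma_h=\max(\|G_h\|_q,N^{1/q-1})$. There is $w\ge0$ with $Lw=L\mathbf 1$, at most $4000^2\kappa N$ nonzero entries, and*

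$$\Big\|\sum_l(w_l-1)y_{h,l}y_{h,l}^\top\Big\|_p\le\sqrt{\gamma_h/N},\qquad h=1,2,3. \tag{B.1}$$

**Proof.** Discard any family with $G_h=0$. Put $G_h(w)=\sum_lw_ly_{h,l}y_{h,l}^\top$, and append to $L$ the equations $\operatorname{tr}G_h(w)=\operatorname{tr}G_h$. Start from $w=\mathbf 1$. Suppose that the current $w$ satisfies the equations and inequality B.1, and has support size $M>M_0=4000^2\kappa N$. We show how to remove a quarter of the support.

*The current matrices.* Fix $h$ and omit it from the notation. The matrix $G(w)-G$ has trace norm at most 2. Hölder's inequality with $\theta=1/(p-1)$ gives

$$\|G(w)-G\|_q\le2^\theta(\gamma/N)^{(1-\theta)/2}\le2\gamma,$$

where the last step uses $\gamma\ge N^{2/p-1}$. Thus $\|G(w)\|_q\le3\gamma$.

*A potential.* For $l$ in the support, put $u_l=\sqrt{w_l}\,y_l$. For $x\in\mathbb R^M$, put

$$H(x)=\tau^{-1}\sum_lx_lu_lu_l^\top,\qquad\tau=\sqrt{12\kappa\gamma/M}.$$

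We construct a convex $C^2$ function $\psi$ on $\mathbb R^M$ with

$$\psi(0)\le2,\qquad\psi(x)\ge\|H(x)\|_p,\qquad\sum_l\sqrt{\partial_l^2\psi(x)}\le\sqrt M. \tag{B.2}$$

By Cauchy–Schwarz, the last property holds if at each $x$ there are $Y_1,Y_2\succeq0$ with

$$\partial_l^2\psi\le\tau^{-2}(u_l^\top Y_1u_l)(u_l^\top Y_2u_l),\qquad\operatorname{tr}(G(w)Y_1)\operatorname{tr}(G(w)Y_2)\le4\kappa\|G(w)\|_q. \tag{B.3}$$

For finite $p$, take $\psi=(1+\operatorname{tr}|H|^p)^{2/p}$. It is convex, being the squared $p$-norm of $1\oplus H$, and it has the first two properties. Let $f(\mu)=|\mu|^p$. By the Daleckii–Krein formula, the second derivative of $\operatorname{tr}f(H)$ in a symmetric direction $V$ is, in an eigenbasis of $H$,

$$\sum_{a,b}\frac{f'(\mu_a)-f'(\mu_b)}{\mu_a-\mu_b}V_{ab}^2\le2p(p-1)\operatorname{tr}(|H|^{p-2}V^2).$$

Here each divided difference, read as $f''(\mu_a)$ when $\mu_a=\mu_b$, is at most $f''(\mu_a)+f''(\mu_b)$. The outer power $2/p$ is concave. So equation B.3 holds with $Y_1=4pI$ and $Y_2=(1+\operatorname{tr}|H|^p)^{2/p-1}|H|^{p-2}$, because $\|Y_2\|_{q^*}\le1$.

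For $p=\infty$, work on the range of $G(w)$, where $\Omega=G(w)/\operatorname{tr}G(w)$ is positive definite. Take

$$\psi(x)=\min_{z>\|H(x)\|_\infty}\Big\{z+\tfrac12\operatorname{tr}\Omega(R_++R_-)\Big\},\qquad R_\pm=(zI\mp H(x))^{-1}.$$

The expression in braces is smooth and jointly convex. It has positive second derivative in $z$ and diverges at both ends of the interval. Hence $\psi$ is smooth and convex, $\psi(0)=2$, and $\psi\ge\|H\|_\infty$.

At the minimizing $z$, we have $\sum_\pm\operatorname{tr}\Omega R_\pm^2=2$, and so $\sum_\pm\operatorname{tr}\Omega R_\pm\le2$ by Cauchy–Schwarz. Freezing $z$ gives a local upper bound for $\psi$ that touches it at $x$. Therefore

$$\partial_l^2\psi\le\tau^{-2}\sum_\pm(u_l^\top R_\pm u_l)(u_l^\top R_\pm\Omega R_\pm u_l).$$

Equation B.3 holds with $Y_1=\sum_\pm R_\pm$ and $Y_2=\sum_\pm R_\pm\Omega R_\pm$, since the two traces are at most $2$ and $2\|G(w)\|_\infty$.

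*One round.* Let $\Psi=\sum_h\psi_h$. Minimize $\Psi(x)-145\|x\|^2/M$ over those $x\in[-1,1]^M$ for which the update $w_l\mapsto w_l(1+x_l)$ preserves the equations. Comparison with $x=0$ shows that the minimizer has $\Psi(x)\le151$.

Suppose that at least $M/2$ of its coordinates lie in $(-1,1)$. Since $\sum_l\sqrt{\partial_l^2\Psi}\le3\sqrt M$, a set $S$ of at least $M/4$ of these has $\partial_l^2\Psi\le144/M$. The feasible directions supported on $S$ form a subspace of dimension at least $|S|-N-3\ge|S|/2$. By minimality, the Hessian of $\Psi$ is at least $290/M$ on this subspace. The Hessian is positive semidefinite, so its trace over $S$ is at least $145|S|/M$. This is a contradiction.

Thus at least $M/2$ coordinates equal $\pm1$. Replacing $x$ by $-x$ if necessary, at least $M/4$ equal $-1$. The update removes these points and changes each $G_h(w)$ by at most $151\tau_h\le524\sqrt{\kappa\gamma_h/M}$ in the $p$-norm.

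*Iteration.* The support sizes before successive rounds exceed $M_0$, and each is at most $3/4$ of the preceding one. The accumulated change after any number of rounds is therefore at most

$$\frac{524}{1-\sqrt{3/4}}\sqrt{\kappa\gamma_h/M_0}\le\sqrt{\gamma_h/N}.$$

So inequality B.1 persists until the support has size at most $M_0$. ∎

We use lemma 2 in a rectangular form. Suppose that $\sum u_lu_l^\top\preceq\operatorname{diag}(a)$ and $\sum v_lv_l^\top\preceq\operatorname{diag}(b)$, with $A=\|a\|_1$ and $B=\|b\|_1$ positive. The vectors $y_l=(u_l/\sqrt{2A},\,v_l/\sqrt{2B})$ have $\operatorname{tr}G\le1$ and $G\preceq\operatorname{diag}(a/A,b/B)$. Apply the lemma with $432N$ in place of $N$ and take the off-diagonal block. This gives

$$\Big\|\sum_l(w_l-1)u_lv_l^\top\Big\|_p^2\le\frac{U(a,b)}{108N},\qquad U(a,b)=\|a\|_qB+A\|b\|_q+N^{1/q-1}AB, \tag{B.4}$$

for three such families at once, with support $O(\kappa N)$. If $AB=0$, the inequality is trivial.

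**Proof of theorem 1a.** Let $\varphi_l$ be the $l$th column of $K^{1/2}$, and let $c_l$ be the mean of these columns over the cluster of $l$. Put $u_l=(\varphi_l+c_l)/2$ and $v_l=\varphi_l-c_l$. Then

$$\varphi_l\varphi_l^\top-c_lc_l^\top=u_lv_l^\top+v_lu_l^\top .$$

Require the weight of each cluster to equal its size. This takes at most $r$ equations and gives

$$K_w-K=F+F^\top,\qquad F=\sum_l(w_l-1)u_lv_l^\top .$$

Moreover,

$$\sum_lu_lu_l^\top=\tfrac14K^{1/2}(I+\Pi)^2K^{1/2}\preceq K,\qquad\sum_lv_lv_l^\top=K^{1/2}(I-\Pi)K^{1/2}.$$

The last matrix has the spectrum of $(I-\Pi)K(I-\Pi)$. To estimate $\|F\|_p$, we may choose separate orthonormal bases for rows and columns and pad with zeros. We may thus assume that the two sums are dominated by $\operatorname{diag}(\lambda)$ and $\operatorname{diag}(\rho)$. Rows with $\lambda_i=0$ and columns with $\rho_j=0$ vanish and are deleted. Setting an entry of $F$ to zero is one linear equation, satisfied by $w=\mathbf 1$.

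Let $d=\lfloor\sqrt N\rfloor$, $Q=Q_N(\lambda,\rho)$, and $Q'=Q_N(\rho,\lambda)$. Fix $\delta>0$. We split $F$ into three blocks.

*Block 1: $i\le d$.* Choose a strictly positive $N$-cover with $\|\lambda s\|_q\|\rho t\|_1\le Q+\delta$. Within this block, require the exceptional entries to vanish. Also require the $d$ columns with the largest $\rho_jt_j$ to vanish, or all columns if there are fewer. This takes at most $2N$ equations.

By lemma 1, it suffices to bound the remaining columns after rescaling. The rescaled block has the form in equation B.4, with $a=(\lambda_is_i)_{i\le d}$ and with $b$ consisting of the remaining $\rho_jt_j$. Each entry of $b$ is at most $\|\rho t\|_1/d$, so

$$\|b\|_q\le d^{1/q-1}\|\rho t\|_1,\qquad A\le d^{1-1/q}\|\lambda s\|_q .$$

Since $d\le N$, we obtain $U(a,b)\le3(Q+\delta)$.

*Block 2: $i>d$ and $j\le d$.* Exchanging rows and columns gives $U\le3(Q'+\delta)$, with at most $2N$ further equations.

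*Block 3: $i,j>d$.* Take $a=\lambda_{>d}$ and $b=\rho_{>d}$, which we may assume nonzero. For any $N$-cover, let $s^*$ and $t^*$ be the $(d+1)$th smallest entries of $s$ and $t$. Since $(d+1)^2>N$, we have $s^*t^*\ge1$. Also $\|\lambda s\|_q\ge s^*\|a\|_q$ and $\|\rho t\|_1\ge t^*B$. Hence $\|a\|_qB\le Q$, and likewise $A\|b\|_q\le Q'$.

Let $A_0$ and $B_0$ be the parts of $A$ and $B$ with indices at most $N$. Then $A_0\le N^{1-1/q}\|a\|_q$, $B_0\le N^{1-1/q}\|b\|_q$, and

$$AB\le A_0B+AB_0+\|\lambda_{>N}\|_1\|\rho_{>N}\|_1 .$$

It follows that $U(a,b)\le2N\mathcal E_p(N)^2$.

There are at most $5N$ equations in total. By equation B.4, one weight vector gives all three blocks squared norm at most $(\mathcal E_p(N)^2+\delta)/36$. Thus

$$\|K-K_w\|_p\le2\|F\|_p\le(\mathcal E_p(N)^2+\delta)^{1/2}.$$

The weights with the required support size and cluster totals form a compact set, so we may let $\delta\to0$. ∎

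## Appendix C: Proof of Theorem 1b

Write $\varepsilon=e_p(m)$. We may assume that $\varepsilon$ is finite and that $\lambda,\rho$ are nonzero. Row indices $i$ range over the support of $\lambda$, and column indices $j$ over the support of $\rho$.

Set $\iota(i)=i$ for $i<r$, and $\iota(i)=i-r+1$ for $i\ge r$. Divide the pairs $(i,j)$ into six classes, according to whether $i<r$ and whether $\iota(i)-j$ is negative, zero, or positive. Within a class, $\iota$ is injective on rows, and distinct pairs give distinct sets $\{\iota(i),j\}$.

Call positive sequences $(y,y')$ a *test pair* if one of them is identically 1 and the other has $\ell_{q^*}$ norm at most 1.

**Lemma 3.** *Let $(y,y')$ be a test pair, and let $\mathcal G$ be a nonempty set of pairs from one class. Let $f_{ij},g_{ij}>0$ on $\mathcal G$, with $f_{ij}$ rational and*

$$\sum_jf_{ij}\le y_i\lambda_i,\qquad\sum_ig_{ij}\le y'_j\rho_j. \tag{C.1}$$

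*Then there is $\omega\ge0$ on $\mathcal G$, with at most $m$ nonzero entries, such that $\sum f_{ij}\omega_{ij}=\sum f_{ij}$ and*

$$\varepsilon^2\ge\frac1{16}\sum_{\mathcal G}(\omega_{ij}-1)^2f_{ij}g_{ij}.$$

**Proof.** Choose positive integers $n_{ij}$ proportional to $f_{ij}$. With $\mathbf e_j$ the standard basis vectors, put

$$\chi_{ij}=\tfrac12\Big(\sqrt{f_{ij}/y_i}\;\mathbf e_{\iota(i)}+\sqrt{g_{ij}/y'_j}\;\mathbf e_j\Big).$$

Let $K$ be the Gram matrix of the data set containing $n_{ij}$ copies of $\chi_{ij}/\sqrt{n_{ij}}$ for each pair. Its nonzero spectrum is that of

$$\Sigma=\sum_{\mathcal G}\chi_{ij}\chi_{ij}^\top\preceq\frac12\sum_{\mathcal G}\Big(\frac{f_{ij}}{y_i}\mathbf e_{\iota(i)}\mathbf e_{\iota(i)}^\top+\frac{g_{ij}}{y'_j}\mathbf e_j\mathbf e_j^\top\Big). \tag{C.2}$$

We first check that $K\in\mathcal C(\lambda,\rho,r)$. The within-cluster spectrum is that of the scatter matrix about the centroids, which is dominated by the scatter about any other centers.

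If the rows have $i\ge r$, equations 4.1 and C.1 give $\Sigma\preceq\operatorname{diag}(\rho)\preceq\operatorname{diag}(\lambda)$, so one cluster suffices. If the rows have $i<r$, they give $\Sigma\preceq\operatorname{diag}(\lambda)$, and we form one cluster for each row. The first summand of $\chi_{ij}/\sqrt{n_{ij}}$ depends only on $i$. Using it as the center gives scatter at most $\operatorname{diag}(\rho)/4$.

Now take an optimal $w\in\mathcal W_m$ for $K$, and let $\omega_{ij}$ be the mean weight of the copies belonging to $(i,j)$. The condition $\sum w_l=n$ gives the stated identity. The matrix $K_w-K$ has the same nonzero singular values as

$$H=\sum_{\mathcal G}(\omega_{ij}-1)\chi_{ij}\chi_{ij}^\top .$$

Only the pair $(i,j)$ contributes to entry $(\iota(i),j)$. Hence

$$y_iy'_jH_{\iota(i),j}^2\ge(\omega_{ij}-1)^2f_{ij}g_{ij}/16 .$$

The squared row norms of the symmetric matrix $H$ form the diagonal of $H^2$. Their $\ell_q$ norm is at most $\|H^2\|_q=\|H\|_p^2\le\varepsilon^2$, and the same holds for columns. Summing over $\mathcal G$ and applying Hölder's inequality proves the lemma. ∎

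In each use below, rationality is arranged by decreasing the input numbers slightly and passing to the limit. For product arrays, we perturb the two factors.

Define the convex set

$$\mathcal K=\Big\{(s,t)\ge0:\ \sum_{i,j}\big(1-\sqrt{s_it_j}\big)_+\le38m\Big\}.$$

**Lemma 4.** *For a test pair, put $a=y\lambda$ and $b=y'\rho$. Then*

$$\inf_{(s,t)\in\mathcal K}\big(\|as\|_1+\|bt\|_1\big)\le496\,\varepsilon\sqrt m .$$

**Proof.** Let $\mathcal I$ and $\mathcal J$ index the $13m$ largest entries of $a$ and $b$, respectively, or all entries if there are fewer.

*Pairs outside $\mathcal I\times\mathcal J$.* Suppose that $\mathcal J^c$ is nonempty. Let $b'$ be $b$ capped at its $(13m)$th largest value. Put $A=\|a\|_1$, $B=\|b'\|_1$, and

$$\pi_{ij}=\frac{a_ib'_j}{AB}\le\frac1{13m},\qquad f=A\pi,\qquad g=B\pi. \tag{C.3}$$

These arrays satisfy equation C.1, and some class $\mathcal G$ has $\pi(\mathcal G)\ge1/6$. Apply lemma 3, and let $S$ be the support of $\omega$. Then

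$$\sum_S(\omega_{ij}-1)\pi_{ij}=\pi(\mathcal G)-\pi(S)\ge\tfrac1{12}.$$

By Cauchy–Schwarz, $\varepsilon^2\ge AB/(48^2m)$.

Take $s=\sqrt{B/A}$ on all rows, and $t=\sqrt{A/B}$ on $\mathcal J^c$ with $t=0$ elsewhere. Then $s_it_j=1$ for $j\notin\mathcal J$, and the cost $\|as\|_1+\|bt\|_1$ is at most $2\sqrt{AB}\le96\varepsilon\sqrt m$. Capping $a$ instead handles the pairs with $i\notin\mathcal I$, with the same bound.

*Pairs inside $\mathcal I\times\mathcal J$.* Fix $\theta>4\varepsilon/\sqrt m$. Let $V$ be the maximum of the concave function

$$\sum_{\mathcal I\times\mathcal J}\min\big(1,\sqrt{f_{ij}g_{ij}}/\theta\big)$$

over nonnegative arrays satisfying equation C.1. We claim that $V<38m$.

Suppose otherwise, and take a maximizer. On the pairs with $f_{ij}g_{ij}>0$, set $(\hat f_{ij},\hat g_{ij})=\theta(f_{ij},g_{ij})/\sqrt{f_{ij}g_{ij}}$. Consider the linear program

$$\max\sum z_{ij}\quad\text{subject to}\quad0\le z_{ij}\le1,\quad\sum_jz_{ij}\hat f_{ij}\le a_i,\quad\sum_iz_{ij}\hat g_{ij}\le b_j .$$

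Its value is at least $V$. It has at most $26m$ constraints besides the box constraints, so an optimal vertex has at most $26m$ fractional coordinates. At least $12m$ coordinates therefore equal 1, and at least $2m$ of these lie in one class. Apply lemma 3 to those pairs with $\hat f,\hat g$. At least $m$ of them have $\omega_{ij}=0$, so $\varepsilon^2\ge m\theta^2/16$. This contradicts the choice of $\theta$.

The constraints C.1 are strictly feasible, so Lagrange duality supplies multipliers $s,t\ge0$, supported on $\mathcal I$ and $\mathcal J$, with

$$\|as\|_1+\|bt\|_1+\sum_{\mathcal I\times\mathcal J}\big(1-2\theta\sqrt{s_it_j}\big)_+=V<38m .$$

Here we used the scalar identity

$$\sup_{f,g\ge0}\big\{\min(1,\sqrt{fg}/\theta)-sf-tg\big\}=(1-2\theta\sqrt{st})_+ .$$

Add $(2\theta s,2\theta t)$ to the two pairs of sequences from the first part. The sum lies in $\mathcal K$ and has cost at most $76m\theta+192\varepsilon\sqrt m$. Let $\theta$ decrease to $4\varepsilon/\sqrt m$. ∎

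**Proof of theorem 1b.** Put $N=76m$, and take $y'=1$ in lemma 4. The bound extends to every $y\ge0$ with $\|y\|_{q^*}\le1$, because for each $\delta>0$ such a $y$ is at most $1+\delta$ times a positive member of that set. The set is compact and convex, and the cost is affine in $y$ and in $(s,t)$ separately. The minimax theorem therefore gives

$$\inf_{(s,t)\in\mathcal K}\big(\|\lambda s\|_q+\|\rho t\|_1\big)\le496\,\varepsilon\sqrt m .$$

If $(s,t)\in\mathcal K$, then $(2s,2t)$ is an $N$-cover, since each of its exceptional pairs contributes more than $1/2$ to the sum defining $\mathcal K$. Hence $Q_N(\lambda,\rho)\le496^2\varepsilon^2m$. Taking $y=1$ and varying $y'$ gives the same bound for $Q_N(\rho,\lambda)$.

It remains to bound the last term of equation 4.2, which we may assume nonzero. Put $a=\min(\lambda,\lambda_N)$ and $b'=\min(\rho,\rho_N)$, and define $A,B,\pi,f,g$ as in equation C.3. Use the construction in lemma 3 with $y=y'=1$, on a class of $\pi$-mass at least $1/6$. The proof that $K\in\mathcal C(\lambda,\rho,r)$ used only equations 4.1 and C.1, so it still applies.

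All data points now have the same norm. For every $w\in\mathcal W_m$, this fact and equation C.2 give

$$\operatorname{tr}K_w=\operatorname{tr}K\ge\frac{A+B}{24},\qquad\|K\|_\infty\le\frac{A+B}{2N}.$$

The range of $K_w$ has dimension at most $m$. The compression of $K_w-K$ to this range has trace at least $(A+B)(\frac1{24}-\frac1{152})\ge\sqrt{AB}/15$. Thus $\varepsilon\ge m^{1/p-1}\sqrt{AB}/15$. Since $AB\ge\|\lambda_{>N}\|_1\|\rho_{>N}\|_1$, the last term of equation 4.2 is at most $225\varepsilon^2/76$. Altogether,

$$\mathcal E_p(76m)^2\le\frac{2\cdot496^2+225}{76}\,\varepsilon^2\le100^2\varepsilon^2 .\qquad∎$$

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Take $\lambda,\rho$ to be the actual spectra, so that $\|\lambda\|_1=nk(0)$. The columns $\varphi_l$ of $K^{1/2}$ satisfy

$$\|\varphi_l-\varphi_{l'}\|^2=2(k(0)-K_{ll'})\le2\xi\|x_l-x_{l'}\|^2/\sigma^2 .$$

Summing over the clusters $S$ gives

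$$\|\rho\|_1=\sum_S\frac1{2|S|}\sum_{l,l'\in S}\|\varphi_l-\varphi_{l'}\|^2\le\frac{2\xi D}{\sigma^2}.$$

The trivial cover gives $\mathcal E_2(N)^2\le3\|\lambda\|_1\|\rho\|_1/N$. Apply theorem 1a. ∎

**Corollary 2.** Apply theorem 1 to $K/n$, with $r=1$ and $\lambda_j=\rho_j=j^{-\alpha}$ truncated at an arbitrary length. The upper estimates below are uniform in that length, and the lower estimates hold once it is large enough. The last term of equation 4.2 is $O(N^{2/p-2\alpha})=O(N^{-\alpha})$. It remains to estimate $Q_N$.

*The case $p>2$.* Choose $\alpha-1<\nu<\mu<\alpha-1/q$, and set $s_i=i^\mu$ and $t_j=\min(1,(j/M)^\nu)$. There are at most $M\sum_ii^{-\mu/\nu}=O(M)$ exceptional pairs. Also $\|\lambda s\|_q=O(1)$ and $\|\lambda t\|_1=O(M^{1-\alpha})$. Taking $M$ to be a small multiple of $N$ gives $Q_N=O(N^{1-\alpha})$. Conversely, the first row of any $N$-cover shows that $Q_N\ge\lambda_1\|\lambda_{>N}\|_1\asymp N^{1-\alpha}$.

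*The case $p=2$.* Set $s_i=t_i=(\min(i,M)^2/M)^{(\alpha-1)/2}$. The exceptional pairs are those with $ij<M$, and there are at most $M(1+\log M)$ of them. Also $\|\lambda s\|_1=O(M^{(1-\alpha)/2}\log M)$. Taking $M$ to be a small multiple of $N/\log N$ gives $Q_N=O(N^{1-\alpha}(\log N)^{\alpha+1})$.

For the converse, let $L$ be the least integer with $(L+1)2^L\ge4N$, and put $M=2^L$. Consider the boxes

$$[2^l,2^{l+1})\times[2^{L-l},2^{L-l+1}),\qquad l=0,\dots,L.$$

Each contains $M$ pairs, and distinct boxes share no row or column. For any $N$-cover, at least half of the boxes contain at most $M/2$ exceptional pairs. In each such box,

$$\Big(\sum_i\lambda_is_i\Big)\Big(\sum_j\lambda_jt_j\Big)\ge(4M)^{-\alpha}M/2 .$$

Cauchy–Schwarz over these boxes gives

$$Q_N\ge\tfrac18(L+1)^2(4M)^{-\alpha}M\asymp N^{1-\alpha}(\log N)^{\alpha+1}.\qquad∎$$

**Corollary 3.** Set $s_1=t_1=0$ and all other entries to 1. This is a $(2J+1)$-cover, and it gives $\mathcal E_\infty(2J+1)^2\le2/(J(2J+1))\le J^{-2}$.

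For $p=2$ and $N\le J^2/2$, at least half of the pairs with $i,j\ge2$ are not exceptional, so $Q_N\ge1/2$. Theorem 1b gives $e_2(m)\ge1/(100\sqrt{76m})$ whenever $76m\le J^2/2$, and the claim follows. ∎

## References

Allen-Zhu, Z., Liao, Z., & Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proceedings of the ACM Symposium on Theory of Computing*.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing, 41*, 1704–1721.

Bhatia, R. (1997). *Matrix analysis*. New York: Springer.

Bhatia, R., Davis, C., & McIntosh, A. (1983). Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra and Its Applications, 52/53*, 45–67.

Cohen, M. B., Nelson, J., & Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. In *Proceedings of the International Colloquium on Automata, Languages, and Programming*. arXiv:1507.02268.

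Friedland, O. (2026). *Variational sparsification, functional Helly theorems, and distance to the cube*. arXiv:2610.36917.

Gauthier, B., & Suykens, J. A. K. (2018). Optimal quadrature-sparsification for integral operator approximation. *SIAM Journal on Scientific Computing, 40*, A3636–A3674.

Hayakawa, S., Oberhauser, H., & Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. In *Advances in neural information processing systems, 35*.

Lau, L. C., Wang, R., & Zhou, H. (2024). *Spectral sparsification by deterministic discrepancy walk*. arXiv:2408.06146.

Neumayer, S., Schäfer, M., & Ullrich, T. (2026). *Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature*. arXiv:2610.32699.

Oglic, D., & Gärtner, T. (2017). Nyström method with kernel k-means++ samples as landmarks. In *Proceedings of the International Conference on Machine Learning*.

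Reis, V., & Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Williams, C., & Seeger, M. (2001). Using the Nyström method to speed up kernel machines. In *Advances in neural information processing systems, 13*.

Zhang, K., & Kwok, J. T. (2009). Density-weighted Nyström method for computing large kernel eigensystems. *Neural Computation, 21*, 121–146.

Zhang, K., Tsang, I. W., & Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. In *Proceedings of the International Conference on Machine Learning*.
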